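\documentclass[envcountsame,runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newcommand{\past}{\mathit{past}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{How Far Must a Fee Be Shared?\\ Tight Bounds for Proof-of-Work DAGs\\ without Network Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Far Must a Fee Be Shared?}
\institute{}
\maketitle

\begin{abstract}
Sliwinski and Wattenhofer make honest mining rational by penalizing both sides of a fork, and suggest splitting each transaction fee equally among the blocks in some window. We determine how far a fee has to be spread. We consider a publicly announced fee, rules that depend only on the block DAG, and the standard mining model without network delay. Suppose the adversary has a fraction $\phi<1/2$ of the mining power, and let $\theta=\phi/(1-\phi)$. A rule that is incentive compatible without help from block rewards must leave at least a fraction $\theta^j$ of the fee to the blocks after the $j$-th. We give a rule that meets this bound for all $j$ at once, burns nothing, and makes honest mining an exact best response among all strategies.

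If every orphan costs the adversary $\kappa>0$, we find the shortest possible window for a fee $F$ exactly. For fixed $\phi$ and $F\ge\kappa$ it is $\log_{1/\theta}(F/\kappa)+O(1)$, whereas equal sharing needs at least $\theta F/\kappa$ blocks. With network delay, we prove an approximate guarantee for our rule.
\end{abstract}

\section{Introduction}

A Bitcoin miner has two sources of income, block rewards and transaction fees \cite{nakamoto}. Both can be increased by breaking the rules. Block rewards invite selfish mining \cite{selfish}, and a block with a large fee invites other miners to fork it and take the fee for themselves \cite{carlsten}.

Sliwinski and Wattenhofer \cite{sw} address the first problem. Their blocks form a directed acyclic graph (DAG), and two blocks in conflict, meaning that neither is reachable from the other, both pay a penalty $c$. A minority that creates forks then loses both rewards and its share of the rewards, except with negligible probability.

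That theorem leaves fees aside. An appendix of \cite{sw} sets the goal that fees should never give a miner a reason to omit a reference, and sketches a solution: all blocks in some window may claim the same transaction, and they split its fee equally. The length of the window is left open. It matters, since a long window delays the payout and leaves little to the miner who first includes the transaction. We ask how short the window can be, under this rule or any other rule based on the DAG.

\subsection{Fee Game}

A transaction with fee $F$ is announced to all miners. If everybody follows the protocol and there is no network delay, the next blocks form a chain, and a fee rule pays them some shares $s_1,s_2,\dots$ with sum $F$. We call this sequence the \emph{schedule}. In Bitcoin, $s_1=F$. With equal sharing, $s_1=\dots=s_w=F/w$.

Wherever the schedule drops sharply, a miner would rather compete for the previous position than take the next one. The designer can respond by choosing the payments after a fork. However, the DAG does not show who caused the fork. If the competitor is paid, forking is attractive. If the contested share is burned or redistributed, a miner can raise its proportion of the income by contesting the shares of others. If late competitors are ignored, a miner can gain by making honest blocks look late.

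\subsection{Our Contribution}

Let the adversary have power $\phi<1/2$, and put $\theta=\phi/(1-\phi)$. Let $\kappa\ge0$ be what an orphan costs the adversary through block rewards. In \cite{sw} this is $(1-\theta)c$. Our main result holds without network delay, for rules that see only the DAG: a non-increasing schedule belongs to some incentive compatible rule if and only if
\begin{equation}\label{eq:main}
s_{j+1}\ \ge\ \theta s_j-\kappa\qquad\text{for all } j\ge1 .
\end{equation}
Necessity comes from a fork of one block. The main work is to show that this fork is the only obstacle. We construct a rule under which (\ref{eq:main}) makes every strategy unprofitable, including withholding and forks of any depth. In the same model, this has three consequences.
\begin{itemize}
\item For $\kappa=0$, no finite window works. The geometric schedule with ratio $\theta$ is the fastest possible. The first block can keep a fraction $(1-2\phi)/(1-\phi)$ of an arbitrarily large fee, and no more.
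\item For $\kappa>0$, a window of $w$ blocks can carry a fee of up to $\kappa\sum_{i=1}^w(w+1-i)\theta^{-i}$, and no more. Equal sharing can carry at most $\kappa w/\theta$.
\item If $\kappa=0$ and a small gain is tolerated, the least gain achievable with window $w$ is $\Theta(\theta^wF)$ for fixed $\phi$.
\end{itemize}
For example, let $\phi=1/3$ and $F=10^6\kappa$. Equal sharing needs at least $500{,}000$ blocks, and the optimum is $18$.

In the round model of \cite{sw}, which has network delay, we obtain an approximate result. Under the honest majority assumption of \cite{sw}, our rule limits the adversary to $e^{\alpha}$ times its proportional part of the fee, where $\alpha$ is the expected number of honest blocks per round.

\subsection{Intuitive Overview}

Section \ref{sec:model} defines fee rules, and Section \ref{sec:lower} gives the lower bound.

Section \ref{sec:stack} presents our rule. It keeps blocks on a stack and pays $s_j$ to the $j$-th block from the bottom. A block that extends the chain is pushed. A block that contests a height pops the \emph{top} of the stack, however old that height is, and the freed share goes to a later block. To reach the large shares at the bottom, the adversary has to outrun the honest miners.

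Section \ref{sec:related} reviews earlier work. The longer proofs are in the appendix.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Rounds and Players}

Honest players reference all unreferenced blocks they know, and publish their blocks immediately. The adversary chooses the references and contents of its blocks freely. It may publish them at any later time or never. Publishing a block also publishes everything reachable from it. We use two models of time.

\paragraph{Without delay.} Exactly one block is mined in each round, as in \cite{selfish,inertial,sapirshtein}. The adversary first chooses the block it attempts. It succeeds with probability $\phi\in(0,1/2)$, independently of the past, and otherwise the block is honest. At the end of the round the adversary may publish blocks. Everything published is known to all in the next round. We write $\theta=\phi/(1-\phi)$. \emph{This is our model unless stated otherwise.}

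\paragraph{With delay.} This is the model of \cite{sw}. In each round the honest players and the adversary mine independent Poisson numbers of blocks with means $\alpha$ and $\beta$. Honest blocks do not reference blocks of the same round, while the adversary may chain its own. At the end of a round the adversary may also send a block to only some honest players, and the others learn of it one round later. We assume $0<\beta<\alpha'$, where $\alpha'=\alpha e^{-\alpha}$.

\subsection{Claims}

A transaction with fee $F>0$ becomes known to all players just before round~1, and honest players include it at once. A \emph{claim} is a block that contains the transaction, or from which such a block is reachable. Thus the transaction need not be repeated. Every honest block from round 1 on is a claim, and no earlier block is.

Let $\past(B)$ be the set of claims reachable from $B$, including $B$. The \emph{height} $h(B)$ is the number of claims on a longest path in $\past(B)$. A height is \emph{uncontested} in a set of claims if the set has exactly one claim of that height. An \emph{anchor} is an honest claim that is the only honest block of its round. Without delay, all honest claims are anchors.

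The \emph{number of orphans} is the number of claims mined so far, published or not, minus their greatest height. It never decreases, and we denote its limit by $\omega_\infty$.

\subsection{Fee Rules}

Let $G_t$ be the DAG of the claims published by the end of round $t$.

\begin{definition}[Fee Rule]
A fee rule assigns to the claims of any finite DAG non-negative amounts with sum at most $F$. The amounts may depend on the references and on the hashes, which we model as independent random labels. The payment of a claim is the limit inferior of its amount in $G_t$ as $t\to\infty$.

The schedule $s_1,s_2,\dots$ lists the expected payments when the claims form a single chain. We require $\sum_j s_j=F$. The rule has window $w$ if $s_j=0$ for all $j>w$.
\end{definition}

Like the rewards of \cite{sw}, a fee rule does not see who mined a block or when it arrived. After a fork it may burn or redistribute the fee in any way.

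\subsection{Payoff}

Let $R_A$ and $R_H$ be the total payments to the adversary and to the honest players. The adversary's proportion of the expected payments exceeds $\phi$ exactly when $\E[R_A-\theta R_H]>0$. This linearization is standard \cite{sapirshtein}. We add a price $\kappa\ge0$ per orphan and set
$$U=R_A-\theta R_H-\kappa\,\omega_\infty ,$$
with $0\cdot\infty=0$. Following the protocol gives $\E[U]=0$.

\begin{definition}[Compatibility]
A fee rule is $\kappa$-compatible if $\E[U]\le0$ for every strategy of the adversary.
\end{definition}

A $0$-compatible rule meets the goal of \cite{sw} on its own: no deviation raises the adversary's expected amount or proportion of the fee.

The price $\kappa$ stands for block rewards. In \cite{sw}, a block earns $b$ minus $c\le b$ for each block in conflict with it. Blocks referenced too late are called stale, earn nothing and are ignored. A fork of one block costs each side $c$, which lowers the adversary's payoff by $(1-\theta)c$. Our lower bound uses only such forks, so it applies to that scheme with $\kappa=(1-\theta)c$.

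Conversely, while no honest block is stale, every orphan costs at least that much. An unpublished or stale block forfeits $b$. The remaining claims contain a conflicting pair for each remaining orphan, and each such pair has an adversarial member.

\section{A Limit for All Fee Rules}\label{sec:lower}

\subsection{Forks of One Block}

Suppose the claims form a chain, except that the $j$-th claim has a twin with the same references, and the next claim references both. Let $y_j\ge0$ be the expected payment of each twin.

\begin{theorem}[Shares Cannot Drop Quickly]\label{thm:lower}
For every fee rule and every $j\ge1$, the adversary has a strategy with
$$\E[U]=\phi(1-\phi)\bigl((1-\theta)y_j+\theta s_j-s_{j+1}-\kappa\bigr).$$
Hence the schedule of every $\kappa$-compatible rule satisfies (\ref{eq:main}).
\end{theorem}

Intuitively, a minority is always content with a tie, as it gets half of whatever the twins are paid. To keep it from forcing a tie at position $j$, position $j+1$ must be worth enough. The proof is in Appendix \ref{app}.

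\subsection{Discussion of Equal Sharing}

Theorem \ref{thm:lower} restricts the familiar ways of sharing a fee.

\begin{corollary}\label{cor:familiar}
Consider a $\kappa$-compatible rule.
\begin{enumerate}
\item If its schedule splits the fee equally among $w$ claims, then $F\le\kappa w/\theta$.
\item If it has window $w$ and always pays $s_j$ to the $j$-th claim of a topological order, such as that of \cite{inclusive}, then $F\le\kappa w(w+1)/(1+\theta)$.
\item If $\kappa=0$ and it always pays $s_j$ to the $j$-th claim of a longest chain, then $s_1\le(1-\theta)F/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first item, take $j=w$ in (\ref{eq:main}). For the second, $y_j=(s_j+s_{j+1})/2$, so $s_j-s_{j+1}\le2\kappa/(1+\theta)$. Thus $s_j\le2\kappa(w+1-j)/(1+\theta)$ for $j\le w$, and we sum over $j$. For the third, $y_j=s_j/2$, so $s_{j+1}\ge(1+\theta)s_j/2$. Summing gives $F-s_1\ge(1+\theta)F/2$.
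\qed\end{proof}

The first item holds however the window is defined in the presence of forks. So the equal sharing suggested in \cite{sw} fails for every window once the fee is large enough. The main theorem of \cite{sw}, which does not concern fees, is unaffected.

\section{The Stack Rule}\label{sec:stack}

\subsection{Ranks}

The \emph{parent} of a claim $B$ with $h(B)>1$ is a claim of height $h(B)-1$ in $\past(B)$. The \emph{main chain} of a finite DAG consists of a highest claim, its parent, and so on down to height 1. Ties are broken by hash. The proofs only use that each claim has one fixed parent. This chain serves to divide the fee and need not be the one used for consensus.

\begin{definition}[Stack Rule]
The rank $z(B)$ of a claim $B$ is the number of heights that are uncontested in $\past(B)$. Given a schedule $s$, the stack rule assigns $s_j$ to the last claim of rank $j$ on the main chain, if there is one.
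\end{definition}

The first claim of a chain has rank 1, and the rank of a claim exceeds that of its parent by at most 1. Without forks, rank equals height, so the rule has schedule $s$. Figure \ref{fig} shows the effect of a fork.

\begin{figure}
\centering
\begin{tikzpicture}[blk/.style={draw,thick,rounded corners,minimum size=7mm},>=latex]
\node[blk,label=above:$s_1$] (a) at (0,0) {1};
\node[blk,label=above:$s_2$] (b) at (1.5,0) {2};
\node[blk,fill=gray!40] (c) at (3,0) {3};
\node[blk,label=above:$s_3$] (d) at (4.5,0) {3};
\node[blk,label=above:$s_4$] (e) at (6,0) {4};
\node[blk,fill=gray!40] (x) at (0,-1.1) {1};
\draw[->] (b)--(a); \draw[->] (c)--(b);
\draw[->] (d)--(c); \draw[->] (e)--(d);
\draw[->,dashed] (d.south) |- (x.east);
\end{tikzpicture}
\caption{Claims labeled by rank. A late claim contests height 1 and displaces the third claim of the chain. The first claim keeps its share, and the gray claims get nothing.}
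\label{fig}
\end{figure}

The next two lemmas hold both with and without delay, for every strategy. Let $D_t$ be the number of anchors minus the number of adversarial blocks mined in rounds $1,\dots,t$.

\begin{lemma}[Shares Settle]\label{lem:settle}
If $D_t\ge j+2$ for all $t\ge T$, then the main chains of all $G_t$ with $t\ge T$ have the same first $j+1$ anchors and the same last claim of rank $j$. Without delay, the hypothesis fails with probability at most $\theta^{-(j+1)/2}(4\phi(1-\phi))^{T/2}$.
\end{lemma}

In both models $D_t\to\infty$ almost surely. Hence the main chains converge to a chain $M_1,M_2,\dots$ with $h(M_i)=i$ that contains infinitely many anchors. Every rank has a last claim on this chain, which we call its \emph{holder}. In particular, the whole fee is paid out.

Ranks along this chain tend to infinity and rise by at most 1 at a time. Therefore every claim after a holder has a greater rank than the holder.

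\subsection{Bounding Deviations}

The adversary can change the main chain after the fact, and with it the order in which blocks enter the stack. Lemma \ref{lem:push} shows that it still earns no more than its blocks were worth when they appeared.

Let $Q_1\subseteq Q_2\subseteq\cdots$ be finite sets of claims that are closed under $\past$ and together contain all published claims. Assume that the past of every anchor is one of these sets. A claim $B$ is a \emph{push} if it is the only claim of its height in the first $Q_n$ that contains it. Its \emph{level} $\ell(B)$ is the number of heights up to $h(B)$ that are uncontested in that $Q_n$.

\begin{lemma}[Reorganizing Does Not Help]\label{lem:push}
Let $s$ be non-increasing. Almost surely, the total payment to claims other than anchors is at most $\sum_B s_{\ell(B)}$, where $B$ ranges over the pushes that are not anchors.
\end{lemma}

A potential function then bounds the expected value of this sum, which gives the converse of Theorem \ref{thm:lower}.

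\begin{theorem}[The Stack Rule Is Compatible]\label{thm:upper}
Let $s$ be a non-increasing schedule that satisfies (\ref{eq:main}). Without delay, the stack rule is $\kappa$-compatible. If all inequalities in (\ref{eq:main}) are strict, then $\E[U]<0$ for every strategy that creates an orphan with positive probability.
\end{theorem}

Both lemmas and the theorem are proved in Appendix \ref{app}.

\subsection{The Fastest Payout}

The \emph{geometric schedule} is $s_j=(1-\theta)\theta^{j-1}F$.

\begin{corollary}\label{cor:geo}
Every $0$-compatible rule satisfies $s_1+\dots+s_j\le(1-\theta^j)F$ for all $j$. The stack rule with the geometric schedule is $0$-compatible and attains all these bounds.
\end{corollary}
\begin{proof}
By (\ref{eq:main}), $s_{i+j}\ge\theta^js_i$. Summing over $i$ gives $\sum_{i>j}s_i\ge\theta^jF$. The geometric schedule gives equality, and Theorem \ref{thm:upper} applies to it.
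\qed\end{proof}

The same schedule satisfies (\ref{eq:main}) strictly for every smaller adversary. So, without delay, no miner or coalition of power at most $\phi$ can raise its expected fee income by deviating, and those of smaller power strictly lose by creating orphans. If no miner has power above $\phi$, following the protocol is an exact Nash equilibrium, even without block rewards.

This extends to any number of fees of any sizes, each announced to all players at once and given its own stack. Blocks mined before an announcement are not claims, so the bound for each fee holds conditionally on any earlier history. The bounds then add up.

\subsection{The Shortest Window}

With $\kappa>0$ a finite window becomes possible. Here we consider one fee, since several simultaneous fees would have to divide $\kappa$ among them. Let
$$\Gamma_w=\sum_{i=1}^w(w+1-i)\,\theta^{-i},\qquad\text{so that}\qquad \theta^{-w}\le\Gamma_w\le\frac{\theta^{-w}}{(1-\theta)^2}.$$

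\begin{corollary}\label{cor:window}
A $\kappa$-compatible rule with window $w$ exists if and only if $F\le\kappa\Gamma_w$.
\end{corollary}
\begin{proof}
Starting from $s_{w+1}=0$, inequality (\ref{eq:main}) gives $s_j\le\kappa\sum_{i=1}^{w+1-j}\theta^{-i}$ for $j=w,\dots,1$. These bounds sum to $\kappa\Gamma_w$. Conversely, the bounds followed by zeros form a non-increasing sequence that satisfies (\ref{eq:main}). It still does so after scaling by $F/(\kappa\Gamma_w)\le1$, and Theorem \ref{thm:upper} applies.
\qed\end{proof}

For fixed $\phi$ and $F\ge\kappa>0$, the shortest window is thus $\log_{1/\theta}(F/\kappa)+O(1)$. By Corollary \ref{cor:familiar}, rules based on a total order need $\Omega(\sqrt{F/\kappa})$ blocks, and equal sharing needs $\Omega(F/\kappa)$.

One may instead accept a negligible gain. The best exponent follows as well.

\begin{corollary}\label{cor:gain}
Let $\kappa=0$. Every rule with window $w$ admits a strategy with $\E[U]\ge\phi(1-\phi)(1-\theta)^2\theta^wF$. Under some rule with window $w$, all strategies have $\E[U]\le\theta^{w+1}F/(1-\theta^w)$.
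\end{corollary}
\begin{proof}
Let $\gamma=\max_{j\le w}(\theta s_j-s_{j+1})$. The schedule satisfies (\ref{eq:main}) with $\gamma$ in place of $\kappa$, so $F\le\gamma\Gamma_w$ as above. Theorem \ref{thm:lower} gives a strategy with $\E[U]\ge\phi(1-\phi)\gamma$.

For the second claim, cut the geometric schedule after $w$ terms, divide it by $1-\theta^w$, and use the stack rule. The holders do not depend on the schedule, so $\E[R_A]\le\phi F/(1-\theta^w)$ by Corollary \ref{cor:geo}. Finally, $U=(1+\theta)R_A-\theta F$ and $(1+\theta)\phi=\theta$.
\qed\end{proof}

\subsection{Network Delay}

With delay, honest blocks can contest each other, and the adversary can give different players different views. The stack rule needs no change.

\begin{theorem}\label{thm:delay}
In the model with delay, use the stack rule with the geometric schedule for $\theta=\beta/\alpha'<1$. For every strategy, the whole fee is paid out almost surely, and
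$$\E[R_A]\ \le\ \frac{\beta}{\alpha'+\beta}\,F\ \le\ e^{\alpha}\,\frac{\beta}{\alpha+\beta}\,F .$$
\end{theorem}

The proof is in Appendix \ref{app}. As $\alpha\to0$ with $\beta/\alpha$ fixed, both the schedule and the guarantee approach those of Corollary \ref{cor:geo}. We do not claim an exact equilibrium or a matching lower bound in this model.

\section{Related Work}\label{sec:related}

Our question comes from Appendix A of \cite{sw}. To our knowledge, no matching upper and lower bounds on fee sharing were known.

\subsection{Fee Smoothing}

Carlsten et al.\ \cite{carlsten} show that fees make forking profitable in Bitcoin. Paying out a fixed fraction of a fee pool in each block is an older idea. It was proposed by Meisser \cite{meisser}, among others, and studied by simulation in \cite{frsc}. This is a geometric schedule paid along the longest chain. By Corollary \ref{cor:familiar}, a $0$-compatible rule of that kind can give the first block at most half of what the stack rule gives.

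Bitcoin-NG \cite{ng} splits each fee between two leaders and derives the split from specific attacks. Koutsoupias et al.\ \cite{payforward} let miners voluntarily pay forward to later blocks.

\subsection{Fruitchains}

Fruitchains \cite{fruit} spreads fees evenly over a window that grows with the security parameter, and obtains an approximate equilibrium under network delay. The miner who includes a transaction keeps a vanishing part of its fee. Under the geometric stack rule, the first share is a constant fraction that depends only on the tolerated mining power.

\subsection{Penalizing Forks}

Punishing both sides of a fork goes back at least to Bahack \cite{bahack}. Colordag \cite{colordag} denies rewards to competing blocks of equal height, and we take the notion of an uncontested height from that line of work. Colordag assumes constant rewards. MAD-DAG \cite{maddag} treats varying rewards by discarding the contents of tied chains, and computes security thresholds numerically. It also covers value that the protocol cannot see, which we do not.

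These designs penalize the blocks at the contested heights. The stack rule displaces the newest blocks and passes their shares on. Cancelling in pairs resembles the majority vote algorithm of Boyer and Moore \cite{boyer}, and $\theta^j$ is Nakamoto's probability of catching up from $j$ blocks behind \cite{nakamoto}.

\subsection{Exact Equilibria}

Inertial mining \cite{inertial} gives an exact equilibrium for all minority miners, without delay and with constant rewards. Its miners use the order in which chains arrive. Our lower bound does not cover designs that use such information.

\section{Conclusions}

Without network delay, and for rules that see only the DAG, one inequality decides how quickly a public fee can be paid out. Equal sharing needs a window linear in the fee. With a fork penalty, a logarithmic window is necessary and sufficient. Without one, the shares must decay no faster than geometrically, and the stack rule attains this rate.

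The exact trade-off under network delay remains open. Also, as observed in \cite{sw}, a user can bypass any sharing rule by paying a miner directly. Our results concern fees paid through the protocol and do not prevent this.

\section*{Appendix}
\appendix

\section{Proofs}\label{app}

\paragraph{\bf Proof of Theorem \ref{thm:lower}.}
The adversary follows the protocol, with one exception. If the block of round $j$ is honest, then in round $j+1$ the adversary attempts a claim with the same references as that block, and publishes it on success.

Let $E$ be the event that block $j$ is honest and block $j+1$ is adversarial. It has probability $\phi(1-\phi)$. Outside $E$, the execution is the same as under the protocol.

Condition on $E$. Under either strategy the shape of every $G_t$ is fixed. Each block other than $j$ and $j+1$ is adversarial with probability $\phi$, independently of its payment. Since $\phi-\theta(1-\phi)=0$ and the payments sum to at most $F$, these blocks contribute nothing to the expectation of $R_A-\theta R_H$.

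Under the protocol, the conditional expectation of $U$ is therefore $s_{j+1}-\theta s_j$. Under the deviation, the twins differ only in their hashes, which are exchangeable. Each has expected payment $y_j$, and there is one orphan. The conditional expectation is $(1-\theta)y_j-\kappa$. As the protocol has $\E[U]=0$, the deviation has $\E[U]$ equal to $\Pr[E]$ times the difference of these two values. \qed

\paragraph{\bf Proof of Lemma \ref{lem:settle}.}
An honest claim has all honest claims of earlier rounds in its past. Hence anchors have distinct heights, and an anchor shares its height only with adversarial claims.

Fix $t\ge T$. Among all claims mined by the end of round $t+1$, at least $D_{t+1}\ge j+2$ anchors are alone at their heights. Let $Y$ be the $(j+1)$-th lowest of them. It is not the latest anchor, so $Y\in G_t$. The main chains of $G_t$ and $G_{t+1}$ both reach height $h(Y)$. Thus both contain $Y$ and agree up to $Y$, and this common part contains at least $j+1$ anchors.

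On both chains, every claim from $Y$ on has rank at least $j+1$. Ranks start at 1 and rise by at most 1, so rank $j$ occurs, and its last occurrence precedes $Y$. The first statement follows by induction on $t$.

Without delay, each round multiplies $\theta^{D_t/2}$ by an independent factor with mean
$$(1-\phi)\theta^{1/2}+\phi\,\theta^{-1/2}=\sqrt{4\phi(1-\phi)}<1 .$$
So $\theta^{D_t/2}$ is a non-negative supermartingale with mean $(4\phi(1-\phi))^{T/2}$ at time $T$. The hypothesis fails only if it reaches $\theta^{(j+1)/2}$ at some $t\ge T$. The maximal inequality gives the bound. \qed

\paragraph{\bf Proof of Lemma \ref{lem:push}.}
We use the following observation, which is immediate from the definition of a push.
\begin{quote}
$(*)$ If $M_i\in Q_n$ and height $i$ is uncontested in $Q_n$, then $M_i$ is a push.
\end{quote}

The anchors on the main chain cut its other claims into finite stretches. Consider a stretch that contains a holder. Let $M_q$ be its first holder and $M_r$ its last claim, so that $Y=M_{r+1}$ is an anchor. Put $j=z(M_q)$, and let $B_1,\dots,B_m$ be the pushes among $M_q,\dots,M_r$, in order.

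Exactly $j-1$ heights below $q$ are uncontested in $\past(M_q)$. Every $Q_n$ that contains $M_q$ contains $\past(M_q)$, so at most $j-1$ heights below $q$ are uncontested in it.

Apply this to the first $Q_n$ that contains $B_k$. By $(*)$, at most $k$ heights from $q$ to $h(B_k)$ are uncontested in that set. Hence
$$\ell(B_k)\le j-1+k .$$
Now apply it to the set $\past(Y)$. By $(*)$, at most $m$ heights from $q$ to $r$ are uncontested in it. Counting also the height of $Y$, we get $z(Y)\le j+m$.

The holders in the stretch have distinct ranks, which are at least $j$ and smaller than $z(Y)$. Since $s$ is non-increasing, they receive at most
$$\sum_{k=1}^m s_{j-1+k}\ \le\ \sum_{k=1}^m s_{\ell(B_k)} .$$
The stretches are disjoint, and summing over them proves the lemma. \qed

\paragraph{\bf Proof of Theorem \ref{thm:upper}.}
Extend the schedule by $s_j=s_1$ for $j\le0$. It remains non-increasing, and
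$$\delta_j:=s_{j+1}-\theta s_j+\kappa\ \ge\ 0\qquad\text{for all } j\in\mathbb Z ,$$
with $\delta_j>0$ for $j\le0$. Define $C:\mathbb Z\to\mathbb R$ by $C(0)=0$ and $C(j)-C(j-1)=s_j$. Then $C\le F$.

We view claims as being published one at a time, each after the rest of its past. At any moment, let
\begin{itemize}
\item $g$ be the greatest height of a published claim,
\item $g+x$ be the greatest height of any claim,
\item $\omega$ be the number of orphans, and $u=g-\omega$.
\end{itemize}
All of these start at 0. We also keep a credit $K$, initially 0. Whenever the publication of an adversarial claim raises $g$, we add $s_u$ to $K$, using the new value of $u$.

Apply Lemma \ref{lem:push} to the successive sets of published claims. The adversarial pushes are exactly the claims that earn credit. At most $\omega$ heights have more than one claim, so such a push has level at least $g-\omega=u$. Hence $R_A\le K_\infty$, the final credit.

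Define the potential
$$\Phi=(1+\theta)K-\theta\,C(u)+\sum_{i=u-x+2}^{u+1}s_i-\kappa\,\omega .$$
The sum has $x$ terms and represents the value of the private lead. Initially $\Phi=0$. Write $v=u-x+1$, evaluated before the event under consideration.

\smallskip\noindent\emph{Publications.} A publication by the adversary that does not raise $g$ leaves $\Phi$ unchanged. One that raises $g$ turns $(u,x)$ into $(u+1,x-1)$ and changes $\Phi$ by
$$(1+\theta)s_{u+1}-\theta s_{u+1}+\sum_{i=v+3}^{u+2}s_i-\sum_{i=v+1}^{u+1}s_i=\sum_{i=v+1}^{u}(s_{i+2}-s_i)\le0 .$$

\noindent\emph{Mining.} There are five cases.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\quad}l@{\quad}l}
new block & new $(u,x,\omega)$ & change of $\Phi$\\ \hline
adversarial, height $g+x+1$ & $(u,x+1,\omega)$ & $s_v$\\
adversarial, smaller height & $(u-1,x,\omega+1)$ & $s_v-\delta_u$\\
adversarial, not a claim & $(u,x,\omega)$ & $0$\\
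honest, $x=0$ & $(u+1,0,\omega)$ & $-\theta s_v$\\
honest, $x>0$ & $(u,x-1,\omega+1)$ & $-\theta s_v-\delta_v$
\end{tabular}
\end{center}
In the second row, the change is $\theta s_u+(s_v-s_{u+1})-\kappa$. In the fourth row, $v=u+1$. In the fifth row, the change is $-s_{v+1}-\kappa$.

An adversarial block thus changes $\Phi$ by at most $s_v$, and an honest block by at most $-\theta s_v$. The value $v$ is fixed before the miner is drawn, so the expected change is at most
$$\phi s_v-(1-\phi)\theta s_v=0 .$$
After $t$ rounds all quantities are bounded, and we obtain $\E[\Phi_t]\le0$.

We also have $\Phi_t\ge(1+\theta)K_t-\theta F-\kappa\omega_t$. By monotone convergence,
$$(1+\theta)\,\E[K_\infty]\ \le\ \theta F+\kappa\,\E[\omega_\infty].$$
The whole fee is paid out, so $U=(1+\theta)R_A-\theta F-\kappa\omega_\infty$. Since $R_A\le K_\infty$, this gives $\E[U]\le0$. (If $\kappa\,\E[\omega_\infty]=\infty$, then $\E[U]=-\infty$.)

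Finally, suppose all $\delta_j$ are positive, and an orphan appears in some round $t_0$ with positive probability. Orphans arise only in the second and fifth rows. So there is an $\eta>0$ with $\E[\Phi_t]\le-\eta$ for all $t\ge t_0$, and the same limit gives $\E[U]\le-\eta$. \qed

\paragraph{\bf Proof of Theorem \ref{thm:delay}.}
The fee is paid out by Lemma \ref{lem:settle}, and the second inequality holds because $\alpha'+\beta\ge e^{-\alpha}(\alpha+\beta)$. It remains to show $\E[R_A]\le\theta F/(1+\theta)$.

\smallskip\noindent\emph{The sets.} We grow a set $Q$ in batches, and apply Lemma \ref{lem:push} to its successive values. At the start of a round, $Q$ consists of the claims that some honest player knew or mined in an earlier round. All honest players now know $Q$. Let $S$ be the set of further adversarial claims that have just reached at least one honest player. Let $g$ and $g+J$ be the greatest heights in $Q$ and $Q\cup S$. Each height $g+1,\dots,g+J$ has a claim in $S$, and the honest claims of this round have heights between $g+1$ and $g+J+1$.

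If the round has an anchor $Y$, we add $S\cap\past(Y)$, then $Y$, then the rest of $S$. Otherwise we add $S$ together with the honest claims of the round. Each of these groups is added in order of height, with one batch per height. Then $Q$ stays closed under $\past$, and it equals $\past(Y)$ just after an anchor $Y$ is added.

\smallskip\noindent\emph{The potential.} Let $K$ be the sum of $s_{\ell(B)}$ over the pushes so far that are not anchors. We keep a counter $W$, initially 0, and put
$$V=\frac{\theta}{1+\theta}\,F\,\theta^{W},\qquad \Psi=K+V,\qquad d=\frac1\theta-1 .$$
At the end of a round, $W$ drops by the number of adversarial blocks mined in it. A batch raises $W$ as follows, where a height is new if $Q$ has no claim of that height.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l@{\quad}l@{\quad}c}
type & batch & increase\\ \hline
(a) & old height (such a batch is adversarial) & 0\\
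(b) & new height, only adversarial claims & 2\\
(c) & new height, an anchor & 1\\
(d) & new height, both honest and adversarial claims & 1\\
(e) & new height, several honest claims and nothing else & 0\\
(f) & new height, just one honest claim, not an anchor & 1
\end{tabular}
\end{center}

Let $Z$ be the number of uncontested heights in $Q$. Let $k$ be the number of adversarial claims from completed rounds that are not in $Q$. We always have $W\le Z-k$. Indeed, in type (a), $Z$ drops by at most 1 and $k$ by at least 1. In type (b), either $Z$ rises by 1 and $k$ drops by 1, or $Z$ is unchanged and $k$ drops by at least 2. In types (c) and (f), $Z$ rises by 1. In type (d), $Z$ is unchanged and $k$ drops by at least 1. Type (e) changes neither. At the end of a round, $k$ rises by at most the drop in $W$.

The level of a push is the new value of $Z$, so it is at least the new value of $W$. The batches therefore affect $\Psi$ as follows, where $W$ denotes the counter before the batch.
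\begin{itemize}
\item Types (a) and (e) change nothing.
\item Type (b) lowers $V$ by $(1-\theta)\theta^{W+1}F$ and raises $K$ by at most the same amount. It does not raise $\Psi$.
\item Types (c) and (d) leave $K$ unchanged. They lower $\Psi$ by $d$ times the value of $V$ after the batch.
\item Type (f) raises $K$ by at most $(1-\theta)\theta^WF$ and multiplies $V$ by $\theta$. It raises $\Psi$ by at most $d$ times the value of $V$ before the batch.
\end{itemize}
No batch raises $V$.

\smallskip\noindent\emph{One round.} The adversary's mining multiplies $V$ by an independent factor with mean
$$\mu=e^{\beta(1/\theta-1)}=e^{\alpha'(1-\theta)} .$$
Thus $\mu\bigl(1-\alpha'(1-\theta)\bigr)\le1$, and in particular $1\le\mu\le1/\theta$.

Condition on the history, including $S$. Let $V_0$ be the value that $V$ would have after the batches if no honest block were mined. Given the honest blocks, let $V'$ be the actual value after the batches, and let $\Delta$ be the expected change of $\Psi$ in the round. Then $\Delta$ is the change caused by the batches plus $(\mu-1)V'$.

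If there is no honest block, then $\Delta\le(\mu-1)V_0$.

If there is exactly one, its batch lowers $\Psi$ by at least $dV'$. The batches raise $W$ by at most $2J+1$ in total, so $V'\ge\theta V_0$. Hence
$$\Delta\le(\mu-1/\theta)V'\le(\theta\mu-1)V_0 .$$

If there are several, we again have $\Delta\le(\mu-1)V_0$. To see this, note that types (e) and (f) can occur only at height $g+J+1$, in the last batch. Any earlier batch of type (d) offsets the increase due to type (f). There are three cases.
\begin{itemize}
\item There is no batch of type (d). Then all honest claims form one batch of type (e). The batches do not raise $\Psi$, and $V'=V_0$.
\item There is exactly one batch of type (d), and one of type (f). The batches do not raise $\Psi$ in total, and again $V'=V_0$.
\item Otherwise, some batch of type (d) is not needed for the offset. Then $\Delta\le(\mu-1/\theta)V'\le0\le(\mu-1)V_0$.
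\end{itemize}

Exactly one honest block is mined with probability $\alpha'$. Therefore
$$\E[\Delta]\ \le\ V_0\Bigl(\mu\bigl(1-\alpha'(1-\theta)\bigr)-1\Bigr)\ \le\ 0 .$$
So $\Psi$ is a non-negative supermartingale that starts at $\theta F/(1+\theta)$ and bounds $K$ from above. By Lemma \ref{lem:push} and monotone convergence,
$$\E[R_A]\ \le\ \E[K_\infty]\ \le\ \frac{\theta}{1+\theta}\,F\ =\ \frac{\beta}{\alpha'+\beta}\,F .$$
\qed

\end{document}
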